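# How many block sums does community detection need? The case of unequal variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-likelihood methods for community detection compress a weighted network into block sums of edge weights and treat these sums as independent. Their theory covers communities that differ in mean. We ask how many block sums are needed when communities differ in variance, possibly in nothing else, and whether the dependence between the sums matters. For the Gaussian weighted stochastic block model with any fixed number of communities, we find the optimal error exponent under a budget of adaptively chosen sums, and the sharp threshold for exact recovery. The lower bounds hold for arbitrary linear measurements of the weights, and they are matched by a polynomial-time algorithm that does not know the parameters. The exponent is governed by the Jeffreys divergence, whereas adaptive sampling of single edges is limited by the Kullback–Leibler divergence. When the means are equal, a block sum is therefore strictly more informative than an edge weight, by a factor that tends to two for close variances and is unbounded in general. If the variances are within a factor of two of each other, this gain is impossible unless the sums have terms in common.

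## 1 Introduction

Many networks record a strength for each connection, and a basic task in their analysis is to divide the nodes into communities that connect in similar ways. For binary edges the standard framework is the stochastic block model (SBM) of Holland et al. (1983), reviewed by Abbe (2018). In its weighted version (Aicher et al., 2015), the labels of two nodes determine the whole distribution of the weight between them. Communities can then differ in variance even when all means agree, which cannot happen with binary edges.

When all weights are used, Xu et al. (2020) showed that the optimal error rate in the homogeneous weighted SBM is governed by the Rényi divergence of order 1/2. Pandey and Kulkarni (2024) studied exact recovery for Gaussian weights with a common variance. The pseudo-likelihood method of Amini et al. (2013), extended to Gaussian weights by Cerqueira and Levina (2023), works with a much smaller summary. With $n$ nodes and $K$ communities, each iteration computes $nK$ block sums and fits a mixture model to them, disregarding the summand shared by the sums of two different nodes. The Gaussian mixture has free variances, but the guarantees assume that all edge variances are equal. This leaves open how much block sums can say about a difference in variance, and whether their dependence is then harmless.

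The closest earlier work concerns adaptive sampling of edges. Yun and Proutiere (2014, 2019) studied the binary SBM under a budget of sampled node pairs. The second paper identifies the optimal error exponent as a max–min of Kullback–Leibler (KL) divergences over allocations of the budget. We borrow that max–min form, and the plan of estimating the parameters, sampling according to the best allocation, and revisiting doubtful nodes. Basu et al. (2026) recently showed that adaptivity also helps under a different query model for binary networks.

Measurements that combine several variables have been studied in other settings. Block sums are closely related to the cut queries of graph algorithms (Rubinstein et al., 2018). Cho et al. (2016) showed that mixing variables can improve error exponents in hypothesis testing, and Castro et al. (2014) studied adaptive choice of coordinates for detecting correlations. In both of these papers each observation comes from a fresh realization. In a network every sum is taken from the same realization, and this is the source of the gain found here.

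Our main result is the optimal error exponent attainable with $nq$ adaptively chosen block sums, for $1\ll q\ll n$. It allows any community proportions and any variance matrix with distinct rows. For equal means, within-community variance $\sigma_1^2$ and between-community variance $\sigma_2^2$, the threshold for exact recovery is
$$
\frac{\sigma_1^2\sigma_2^2}{(\sigma_1^2-\sigma_2^2)^2}\;n\log n
$$
block sums, whatever the number of communities. No other linear measurements do better, and every method that reads individual weights needs strictly more queries. The lower bound rests on an inequality for adaptive linear measurements of a Gaussian vector. The upper bound estimates variances from products of two weakly dependent sums.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2 A Pooling Algorithm for the Weighted Stochastic Block Model

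The nodes $1,\dots,n$ have independent labels $c_i$, with $\mathbb P(c_i=k)=\pi_k>0$ for $k=1,\dots,K$. Write $\pi_*=\min_k\pi_k$. Given the labels, the weights $W_{ij}=W_{ji}$ are independent for $i<j$, and
$$
W_{ij}\sim\mathcal N(B_{c_ic_j},\Sigma_{c_ic_j}),
$$
where $B$ and $\Sigma$ are symmetric and $\Sigma$ has positive entries. The error of an estimate $\hat c$ is
$$
L(\hat c,c)=\min_\phi\frac1n\sum_{i=1}^n\mathbf 1\{\hat c_i\ne\phi(c_i)\},
$$
with the minimum taken over permutations of $\{1,\dots,K\}$.

For disjoint sets of nodes $A$ and $A'$, define the *block sum*
$$
S(A,A')=\sum_{i\in A}\sum_{j\in A'}W_{ij}.
$$
We call it a *row sum* if $A$ is a single node. The pseudo-likelihood algorithm updates labels with row sums. A single weight is also a row sum.

A *linear procedure* with budget $N=nq$ makes at most $N$ queries of the form $\sum_{i<j}u_{ij}W_{ij}$ and then returns $\hat c$. Each query may depend on earlier answers and on independent randomness. A *block-sum procedure* is one whose queries are all block sums.

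Throughout, $K\ge2$, $\pi$ and $\Sigma$ are fixed, and the rows of $\Sigma$ are distinct. We take
$$
B=\sqrt{q/n}\;\beta
$$
for a fixed symmetric matrix $\beta$. At this scale the means and the variances contribute comparably, and $\beta=0$ is the case of equal means. A known constant added to all weights would change nothing, since it can be subtracted.

For $d>0$, let
$$
I(d)=\frac12\Big(\log d+\frac1d-1\Big),\qquad J(d)=I(d)+I(1/d)=\frac{(d-1)^2}{2d}.
$$
These are the KL divergence $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(0,d))$ and its symmetrization, the Jeffreys divergence. An *allocation* is a symmetric $K\times K$ matrix $x$ with nonnegative entries that sum to one. It describes how the budget is divided among pairs of communities. For $k\ne l$, put
$$
M_{kl}=\sum_{m}\pi_m\frac{(\beta_{km}-\beta_{lm})^2}{2\Sigma_{lm}},\qquad
G_{kl}(x)=M_{kl}+\frac2{\pi_k}\sum_m x_{km}\,J\Big(\frac{\Sigma_{lm}}{\Sigma_{km}}\Big),
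$$
and define
$$
\Gamma=\max_x\,\min_{k\ne l}\,G_{kl}(x).\tag{1}
$$
This is the value of a linear program. Taking $x_{km}=\pi_k\pi_m$ shows that $\Gamma>0$.

An informal calculation motivates the algorithm. Suppose the weights at node $i$ have variance $\tau$ and all others have variance 1. Reading $nq$ weights gives $2q$ of them at each node, and their mean square estimates $\tau$ with variance $\tau^2/q$. Now sum over a $\nu\times\nu$ block containing row $i$, with $\nu$ large. Let $Y$ be this sum divided by $\nu$, and let $X$ be the part of the sum that lies in row $i$. Then $XY$ has mean $\tau$ and variance about $\nu\tau$. Each block serves $2\nu$ nodes, so $nq$ blocks give $2\nu q$ products per node, whose average has variance about $\tau/(2q)$. Once the $Y$'s are known, that average is a *linear* function of row $i$, and so it costs very few further queries.

The algorithm uses these products to verify a cheap initial labeling. Its tuning sequences are
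$$
\nu=\big\lfloor\min(q,n/q)^{1/3}\big\rfloor,\qquad \eta=\nu^{-1/3},\qquad n_0=\lceil\eta\sqrt{nq}\,\rceil .
$$

**Algorithm 1** (Pooling and verification).

*Input:* $K$, the budget $N=nq$, and $\epsilon\in(0,1/2)$.

1. **Reference nodes.** Read all weights among the first $n_0$ nodes. Working within this set, put $Q_{ij}=\mathbf 1\{|W_{ij}|\le1\}$ and $F_{ih}=(n_0-2)^{-1}\sum_{j\ne i,h}Q_{ij}Q_{hj}$. Place $i$ and $i'$ in the same cluster if $\max_{h\ne i,i'}|F_{ih}-F_{i'h}|\le2\eta$. Let $\hat\pi$ be the cluster proportions, $\hat B=\sqrt{q/n}\,\hat\beta$ the block means, and $\hat\Sigma$ the block mean squares. Solve (1) with these estimates to obtain $\hat x$ and $\hat\Gamma$.

2. **Initial labels.** The *$r$-test* of a node reads its weights to the first $r$ reference nodes of each cluster. It returns the index of the row of $\hat\Sigma$ nearest to the vector of the $K$ mean squares. For each non-reference node $i$, let $e_i$ be the result of its $\lceil\eta q\rceil$-test.

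3. **Pools.** From the non-reference nodes, form as many disjoint *teams* $V^1,\dots,V^T$ as possible, indexed modulo $T$. Team $V^g$ consists of one *group* $V^g_k$ of $\nu_k=\lfloor\nu\hat\pi_k\rfloor$ nodes with initial label $k$, for each $k$. For all $g,k,m$ and $1\le s\le t_{km}=\lfloor(1-\epsilon)\nu q\hat x_{km}\rfloor$, the set of pairs joining $V^g_k$ to $V^{g+s}_m$ is a *pool*. Query the block sum of every pool $p$, and set
$$
v_p=\sum_{\{i,j\}\in p}\hat\Sigma_{e_ie_j},\qquad Y_p=v_p^{-1/2}\sum_{\{i,j\}\in p}W_{ij},\qquad \tilde Y_p=\lfloor qY_p\rfloor/q .
$$

4. **Verification.** Say that a pool *meets* node $i$ if one of its pairs contains $i$. For each team member $i$ such that $|Y_p|\le q$ for all pools meeting it, compute the statistics $\Lambda_{il}$ in (2) below. *Confirm* $i$ if $\Lambda_{il}\ge(1-2\epsilon)q\hat\Gamma$ for all $l\ne e_i$.

5. **Output.** Reference nodes keep their cluster labels, and confirmed nodes keep their initial labels. Label every other node by its $\lceil q/\epsilon\rceil$-test.

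If a step cannot be carried out, or the budget would be exceeded, the algorithm stops and returns arbitrary labels.

To define $\Lambda_{il}$, let $k=e_i$ and $d_m=\hat\Sigma_{lm}/\hat\Sigma_{km}$. For a pool $p$ meeting $i$, put
$$
X_p=v_p^{-1/2}\sum_{j:\{i,j\}\in p}\Big(\frac1{d_{e_j}}-1\Big)W_{ij},\qquad
w_p=\frac1{v_p}\sum_{j:\{i,j\}\in p}\hat\Sigma_{ke_j}.
$$
For the pools of Step 3, all the nodes $j$ in these sums have the same initial label $m$, and $w_p=1/\nu_k$. Set
$$
\lambda_p=\tilde Y_pX_p+\frac{w_p}2\Big(d_m-\frac1{d_m}\Big).
$$
Next, let $A_m$ be the set of non-reference nodes $j\ne i$ such that $e_j=m$ and $\{i,j\}$ is in no pool. Define
$$
\lambda_0=\sum_m\frac{\hat B_{km}-\hat B_{lm}}{\hat\Sigma_{lm}}\Big(S(\{i\},A_m)-|A_m|\frac{\hat B_{km}+\hat B_{lm}}2\Big),\qquad
\Lambda_{il}=\lambda_0+\sum_{p\text{ meets }i}\lambda_p.\tag{2}
$$

Step 4 needs only $O(\log q)$ row sums per node. Indeed, fix $m$. The pools joining $i$ to nodes with initial label $m$ have a common $v_p$, and they join $i$ to disjoint sets $A(p)$. So it is enough to find $\sum_p\lfloor qY_p\rfloor S(\{i\},A(p))$. The coefficients are integers of absolute value at most $q^2+1$. Writing them in binary expresses this quantity through one row sum for each sign and each binary digit.

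## 3 Optimality results

### 3.1 General networks

The first theorem identifies $\Gamma$ as the optimal exponent. All our lower bounds apply also to procedures that know the parameters.

**Theorem 1** (Optimal rate).

*(a) For every $n$ and $1\le N\le\binom n2$, every linear procedure with budget $N=nq$ satisfies*
$$
\mathbb E\,L(\hat c,c)\ \ge\ \frac{\pi_*^2}{8}\,e^{-q\Gamma}-e^{-n\pi_*/8}.\tag{3}
$$

*(b) Suppose $q\to\infty$ and $q/n\to0$. For every sufficiently small fixed $\epsilon>0$, Algorithm 1 satisfies*
$$
\mathbb E\,L(\hat c,c)\ \le\ \exp\{-(1-2\epsilon+o(1))\,q\Gamma\}.\tag{4}
$$

*Hence, in this regime, the smallest expected error is $\exp\{-(1+o(1))q\Gamma\}$, both among block-sum procedures and among all linear procedures.*

Part (a) still holds, with a smaller constant in place of $\pi_*^2/8$, if the procedure is also given a noisy labeling. Here we mean that each label is independently correct with probability $\gamma\in(0,1)$ and otherwise uniform over the wrong values, the noise being independent of $W$. In particular, when the means are equal, no fixed number of pseudo-likelihood iterations from such a labeling is consistent, as long as the mixture is fitted from the block sums alone.

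The same constant determines when all labels can be recovered.

**Theorem 2** (Exact recovery). *Let $N=\lfloor\alpha n\log n\rfloor$ for a fixed $\alpha>0$. If $\alpha\Gamma>1$, then Algorithm 1 with a sufficiently small $\epsilon$ has $\mathbb P(L(\hat c,c)=0)\to1$. If $\alpha\Gamma<1$, then every linear procedure has $\mathbb P(L(\hat c,c)=0)\to0$.*

We next compare this with procedures that avoid dependent queries. Let $\Gamma_0$ be defined by (1) with $I$ in place of $J$. For $\beta=0$, it is the Gaussian counterpart of the edge-sampling exponent of Yun and Proutiere (2019).

**Proposition 3** (Queries without common terms). *The bound (3) holds with $\Gamma_0$ in place of $\Gamma$ in each of the following cases:*

1. *every query is a single weight;*
2. *no weight appears in two queries, and $\max_{k,l}\Sigma_{kl}\le2\min_{k,l}\Sigma_{kl}$.*

Take $\beta=0$. Since $J(d)>I(d)$ for $d\ne1$, we always have $\Gamma>\Gamma_0$. Since $J(d)/I(d)\to2$ as $d\to1$, the ratio $\Gamma/\Gamma_0$ tends to 2 as the variance ratios tend to 1. In that limit, insisting on sums without common terms loses at least half of the exponent.

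The advantage over single weights can be much larger. For $\pi=(1/2,1/2)$, $\beta=0$ and $\rho>1$,
$$
\Sigma=\begin{pmatrix}1&\rho\\ \rho&\rho^2\end{pmatrix}
\qquad\text{gives}\qquad
\Gamma=\frac{(\rho-1)^2}{\rho},\qquad \Gamma_0\le4I(\rho)\le2\log\rho .
$$

### 3.2 Homogeneous networks

Now let $\pi_k=1/K$, and let the weights be $\mathcal N(a,\sigma_1^2)$ within communities and $\mathcal N(b,\sigma_2^2)$ between them, with $\sigma_1^2\ne\sigma_2^2$. Write $J_*=J(\sigma_1^2/\sigma_2^2)$. Then $M_{kl}$ is the same for all $k\ne l$, and $G_{kl}(x)=M_{kl}+2K(x_{kk}+x_{kl})J_*$. Some row of $x$ sums to at most $1/K$, so the allocation $x_{kk}=1/K$ is optimal. This gives
$$
q\Gamma=\frac nK\,\frac{(a-b)^2}{2}\Big(\frac1{\sigma_1^2}+\frac1{\sigma_2^2}\Big)+q\,\frac{(\sigma_1^2-\sigma_2^2)^2}{\sigma_1^2\sigma_2^2}.\tag{5}
$$
Setting $a=b$ in (5) and applying Theorem 2 gives the threshold stated in the introduction.

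Formula (5) separates the two kinds of signal. The means contribute in proportion to the community size, and the variances in proportion to the number of sums per node. When both variances are close to $\sigma^2$, the first term is about four times the exponent $n(a-b)^2/(4K\sigma^2)$ of the equal-variance model. This is possible because any fixed difference in variance lets us settle the few ambiguous nodes with extra queries. Only nodes whose sums point firmly to a wrong community are then lost.

For two communities, row sums alone reach the optimum.

**Theorem 4** (Two communities). *In the homogeneous model with $K=2$, the bound (4) and the positive part of Theorem 2 hold for a variant of Algorithm 1 that queries only row sums.*

## 4 Discussion

Block sums can recover communities that differ only in variance, and they need fewer queries to do so than individual edge weights. The dependence between two sums with few terms in common is weak, but many such pairs can be combined at almost no cost in queries. Their combined effect replaces the KL divergence by the Jeffreys divergence in the optimal exponent.

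Our budget counts the numbers extracted from the network, and does not measure the arithmetic needed to form them. The upper bound is asymptotic, and we have not studied the finite-sample behavior of Algorithm 1. We also do not know the sharp exponent for row sums outside Theorem 4, or for procedures that must sum over the same sets at every node, as pseudo-likelihood does. Theorem 1(a) bounds both. Budgets of order $n^2$, and variances that approach each other as $n$ grows, are other natural cases to consider.

## 5 Proofs

### 5.1 Lower bounds

We first bound the likelihood ratio produced by adaptive linear measurements of a Gaussian vector $Z$. Let $\xi_t=u_t^\top Z$ for $t=1,\dots,N$, where the $u_t$ are orthonormal and $u_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. Write $U=(u_1,\dots,u_N)$, $\Pi=UU^\top$ and $\hat Z=U\xi$. For a symmetric matrix $H$ and a vector $y$, define
$$
R(H,y)=\tfrac12\big\{\hat Z^\top H\hat Z-\operatorname{tr}(\Pi H)\big\}-y^\top\hat Z .
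$$

**Lemma 5.** *Let $P_0$ and $P_1$ be the laws of $\xi$ when $Z\sim\mathcal N(0,\mathrm{Id})$ and $Z\sim\mathcal N(\mu,D)$, where $D$ is diagonal with positive diagonal entries. Then*
$$
\log\frac{dP_0}{dP_1}(\xi)\le\tfrac12\mu^\top D^{-1}\mu+\operatorname{tr}\{\Pi J(D)\}+R(D^{-1}-\mathrm{Id},\,D^{-1}\mu),
$$
*where $J$ is applied to each diagonal entry. Moreover, for nonrandom $H$ and $y$, under $P_0$ we have $\mathbb E R(H,y)=0$ and $\mathbb E R(H,y)^2\le C(N^{3/2}\|H\|^2+\|y\|^2)$. Here $\|H\|$ is the operator norm and $C$ is absolute.*

*Proof.* By induction on $t$, the conditional law of $Z$ given $\xi_1,\dots,\xi_t$ is the same as if the realized directions $u_1,\dots,u_t$ had been fixed in advance. Multiplying the successive conditional densities shows that the density of $P_1$ at $\xi$ is that of $\mathcal N(U^\top\mu,U^\top DU)$, with $U=U(\xi)$. In the same way, $P_0$ is standard normal. Since $\xi=U^\top\hat Z$ and $\|\xi\|=\|\hat Z\|$,
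$$
2\log\frac{dP_0}{dP_1}=\log\det(U^\top DU)+(\hat Z-\mu)^\top U(U^\top DU)^{-1}U^\top(\hat Z-\mu)-\|\hat Z\|^2 .
$$
The inequality $\log z\le z-1$ bounds the first term by $\operatorname{tr}\{\Pi(D-\mathrm{Id})\}$. The matrix $D^{1/2}U(U^\top DU)^{-1}U^\top D^{1/2}$ is an orthogonal projection, so $U(U^\top DU)^{-1}U^\top\preceq D^{-1}$. Therefore
$$
2\log\frac{dP_0}{dP_1}\le\operatorname{tr}\{\Pi(D-\mathrm{Id})\}+\hat Z^\top(D^{-1}-\mathrm{Id})\hat Z-2\mu^\top D^{-1}\hat Z+\mu^\top D^{-1}\mu .
$$
Adding and subtracting $\operatorname{tr}\{\Pi(D^{-1}-\mathrm{Id})\}$ gives the first claim, because $2J(D)=D+D^{-1}-2\,\mathrm{Id}$.

For the moments, put $\hat Z_t=\sum_{s\le t}\xi_su_s$. Then
$$
R(H,y)=\sum_{t=1}^N\Big\{\tfrac12(\xi_t^2-1)\,u_t^\top Hu_t+\xi_t\,u_t^\top(H\hat Z_{t-1}-y)\Big\}.
$$
Under $P_0$ the summands are martingale differences. So the mean is zero, and by Bessel's inequality
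$$
\mathbb E R(H,y)^2\le\tfrac12N\|H\|^2+2\|y\|^2+2\sum_t\mathbb E(u_t^\top H\hat Z_{t-1})^2 .
$$
Split $\{1,\dots,N\}$ into at most $\lceil\sqrt N\rceil$ intervals of length at most $\lceil\sqrt N\rceil$. In an interval that starts at $t_0+1$, write $\hat Z_{t-1}=\hat Z_{t_0}+(\hat Z_{t-1}-\hat Z_{t_0})$. By Bessel's inequality, the sum of $(u_t^\top H\hat Z_{t_0})^2$ over the interval is at most $\|H\|^2\|\hat Z_{t_0}\|^2$, whose mean is at most $N\|H\|^2$. Also $\mathbb E\|\hat Z_{t-1}-\hat Z_{t_0}\|^2\le\sqrt N$ for each $t$. Both parts contribute $O(N^{3/2}\|H\|^2)$ in total. ∎

We now apply the lemma to a linear procedure. By conditioning on its internal randomness, we may take it to be deterministic. We may also assume that it makes exactly $N$ linearly independent queries: drop the redundant ones, and at the end add single weights outside their span.

Let $P_c$ be the law of the answers given $c$. Let $c^{i\to l}$ be $c$ with label $i$ changed to $l$, and put $\ell_{il}=\log(dP_c/dP_{c^{i\to l}})$. For fixed $c$, use the coordinates
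$$
Z_{ij}=(W_{ij}-B_{c_ic_j})\big/\sqrt{\Sigma_{c_ic_j}}
$$
and orthonormalize the queries in order. The resulting $\xi$ is equivalent to the answers, and $\Pi$ and $\hat Z$ do not depend on $i$ or $l$. Define
$$
x_{km}=\frac1{2N}\sum_{i:\,c_i=k}\ \sum_{j\ne i:\,c_j=m}\Pi_{\{i,j\},\{i,j\}} .
$$
Since $\operatorname{tr}\Pi=N$, this is a random allocation.

Suppose $c_i=k$. Under $c^{i\to l}$ we have $Z\sim\mathcal N(\mu_i,D_i)$. At a pair $\{i,j\}$ with $c_j=m$, the entry of $\mu_i$ is $(B_{lm}-B_{km})/\sqrt{\Sigma_{km}}$ and the entry of $D_i$ is $\Sigma_{lm}/\Sigma_{km}$. At all other pairs the entries are 0 and 1. Let $n_k$ be the size of community $k$. Summing Lemma 5 over this community gives
$$
\sum_{i:\,c_i=k}\ell_{il}\le\frac qn\sum_m n_k(n_m-\mathbf 1\{m=k\})\frac{(\beta_{km}-\beta_{lm})^2}{2\Sigma_{lm}}+2N\sum_m x_{km}J\Big(\frac{\Sigma_{lm}}{\Sigma_{km}}\Big)+R_{kl}.\tag{6}
$$
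Here $R_{kl}=R(H,y)$ with $H=\sum_{i:c_i=k}(D_i^{-1}-\mathrm{Id})$ and $y=\sum_{i:c_i=k}D_i^{-1}\mu_i$. Each pair has two endpoints, so $\|H\|=O(1)$ and $\|y\|^2=O(nq)$. Hence
$$
\mathbb E R_{kl}=0,\qquad \mathbb E R_{kl}^2=O(N^{3/2}).\tag{7}
$$

*Proof of Theorem 1(a).* The matrix $\mathbb Ex$ is an allocation, so there are $k\ne l$ with $G_{kl}(\mathbb Ex)\le\Gamma$. Let $\mathrm{KL}_i=\mathbb E[\ell_{il}\mid c_i=k]$. We have $\mathbb E\,n_k(n_m-\mathbf 1\{m=k\})=n(n-1)\pi_k\pi_m$. Taking expectations in (6) and dividing by $n\pi_k$ therefore gives
$$
\frac1n\sum_{i=1}^n\mathrm{KL}_i\le q\,G_{kl}(\mathbb Ex)\le q\Gamma.\tag{8}
$$

As in Zhang and Zhou (2016), we reduce to testing one label with the others known. We may assume $n\pi_*>2$, since otherwise the right side of (3) is negative. Let $\phi_i$ minimize $\sum_{j\ne i}\mathbf 1\{\hat c_j\ne\phi(c_j)\}$, with ties broken by a fixed rule, and put $\psi_i=\phi_i^{-1}(\hat c_i)$. Then $\psi_i$ is a function of the answers and of the labels other than $c_i$.

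Suppose every community has at least $n\pi_*/2$ nodes. By Chernoff's bound this fails with probability at most $Ke^{-n\pi_*/8}$. Two different relabelings of $c$ then disagree on at least $n\pi_*$ nodes. If $L(\hat c,c)\le\pi_*/4$, every permutation other than the optimal one makes at least $3n\pi_*/4$ errors. So each $\phi_i$ is the optimal permutation, and $L(\hat c,c)=n^{-1}\sum_i\mathbf 1\{\psi_i\ne c_i\}$. Whether or not $L(\hat c,c)\le\pi_*/4$, it follows that
$$
L(\hat c,c)\ge\frac{\pi_*}{4n}\sum_i\mathbf 1\{\psi_i\ne c_i\}.
$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $E$. Apply it to $E=\{\psi_i\ne k\}$ conditionally on the other labels, and then use Jensen's inequality. This gives $\mathbb P(\psi_i\ne c_i)\ge\frac12\pi_*e^{-\mathrm{KL}_i}$. By (8) and Jensen's inequality again,
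$$
\mathbb E L(\hat c,c)\ge\frac{\pi_*}4\Big(\frac{\pi_*}2e^{-q\Gamma}-Ke^{-n\pi_*/8}\Big).
$$
Since $K\pi_*\le1$, this implies (3).

If the procedure also receives the noisy labeling described after Theorem 1, derive (6) conditionally on that labeling. By the chain rule, the labeling adds to each $\mathrm{KL}_i$ a constant that depends only on $\gamma$ and $K$. ∎

*Proof of Theorem 2, negative part.* By (6), (7) and the law of large numbers, simultaneously for all $k\ne l$,
$$
\frac1{n_k}\sum_{i:\,c_i=k}\ell_{il}\le q\{G_{kl}(x)+o_P(1)\}.
$$
Choose a pair $k\ne l$, now random, with $G_{kl}(x)\le\Gamma$. Let $\varpi$ be the posterior probability of the true labeling given the answers. Comparing it with the labelings $c^{i\to l}$ and using the arithmetic–geometric mean inequality,
$$
\frac1\varpi\ge\frac{\pi_l}{\pi_k}\sum_{i:\,c_i=k}e^{-\ell_{il}}\ge\pi_*n_k\,e^{-q(\Gamma+o_P(1))}=n^{1-\alpha\Gamma-o_P(1)}.
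$$
Thus $\varpi\to0$ in probability. Given the answers, at most $K!$ labelings have zero loss. So for every $\delta>0$,
$$
\mathbb P(L(\hat c,c)=0)\le\mathbb P(\varpi>\delta)+K!\,\delta ,
$$
and the claim follows. ∎

*Proof of Proposition 3.* In the first case, discard repeated queries. In both cases the normalized query vectors $u_t$ then have disjoint supports. We do not add further queries. Given the earlier answers, the unused weights keep their original distribution under both $c$ and $c^{i\to l}$. The chain rule gives, with expectation under $P_c$,
$$
\mathrm{KL}(P_c\|P_{c^{i\to l}})=\mathbb E\sum_t\Big\{I(u_t^\top D_iu_t)+\frac{(u_t^\top\mu_i)^2}{2u_t^\top D_iu_t}\Big\}.
$$
By the Cauchy–Schwarz inequality on each support, the second terms add up to at most $\frac12\mu_i^\top D_i^{-1}\mu_i$. Also $I(u_t^\top D_iu_t)\le u_t^\top I(D_i)u_t$. This is an equality in the first case. In the second case it is Jensen's inequality, since $I''(d)=(2-d)/(2d^3)\ge0$ on $(0,2]$.

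Hence (6) holds in expectation with $I$ in place of $J$, with no remainder, and with $\Pi=\sum_tu_tu_t^\top$. The entries of $\mathbb Ex$ now sum to at most one, and increasing them can only increase the bound. So (8) holds with $\Gamma_0$, and the rest of the proof of Theorem 1(a) is unchanged. ∎

### 5.2 Upper bounds

From now on $q\to\infty$ and $q/n\to0$. Thus $\nu\to\infty$, $\nu^3\le q$ and $\nu^3\le n/q$. It follows that $q\ll n_0\ll n$. An event is *negligible* if its probability is $O(e^{-Cq})$ for every fixed $C$. The letters $C$ and $\kappa$ denote positive constants that depend only on the model. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over nodes, pools and the quantities conditioned on.

We begin with Step 1, whose dissimilarity is adapted from Zhang et al. (2017).

**Lemma 6.** *Outside a negligible event, Step 1 clusters the reference nodes exactly, and after renaming the communities, all entries of $\hat\pi-\pi$, $\hat\Sigma-\Sigma$ and $\hat\beta-\beta$ are $O(\eta)$.*

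*Proof.* Let $\theta_{km}=\mathbb P(|\mathcal N(B_{km},\Sigma_{km})|\le1)$ and $f_{kl}=\sum_m\pi_m\theta_{km}\theta_{lm}$. Given $c_i$ and $c_h$, the terms of $F_{ih}$ are independent, lie in $[0,1]$, and have mean $f_{c_ic_h}$. By Hoeffding's inequality, with probability $1-O(n^2e^{-\eta^2n_0})$, every $F_{ih}$ is within $\eta$ of $f_{c_ic_h}$ and the community proportions among the reference nodes are within $\eta$ of $\pi$. The exception is negligible, because
$$
\eta^2n_0\ge\sqrt{nq}/\nu\ge\max(\sqrt n,\ q\sqrt\nu).
$$

On this event, two nodes of the same community are placed together. Since $B\to0$ and the rows of $\Sigma$ are distinct,
$$
(f_{kk}-f_{lk})+(f_{ll}-f_{kl})=\sum_m\pi_m(\theta_{km}-\theta_{lm})^2
$$
is bounded away from zero for $k\ne l$. So nodes of communities $k$ and $l$ are separated by some $h$ in one of these two communities.

Each true block contains at least $\kappa n_0^2$ independent weights. By Bernstein's inequality, its mean square is within $\eta$ of $\Sigma_{km}+B_{km}^2$, except with probability $2e^{-\kappa\eta^2n_0^2}$. Its mean, multiplied by $\sqrt{n/q}$, is normal with expectation $\beta_{km}$ and variance $O(\eta^{-2}q^{-2})$. This is within $\eta$ of $\beta_{km}$, except with probability $2e^{-\kappa\eta^4q^2}$. Both exceptions are negligible, and $B_{km}^2=O(\nu^{-3})$. ∎

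We condition on the labels of the reference nodes and the weights among them, in the event of Lemma 6. Renaming communities changes neither $L$ nor $\Gamma$. The estimated functions $\hat G_{kl}$ converge to $G_{kl}$ uniformly over allocations, so $\hat\Gamma=\Gamma+o(1)$.

By Bernstein's inequality and the separation of the rows of $\Sigma$, for $r\le\lceil q/\epsilon\rceil$,
$$
\mathbb P(\text{the $r$-test of $i$ does not return }c_i\mid c_i)\le Ce^{-\kappa r}.\tag{9}
$$
The pairs $(c_i,e_i)$ of the non-reference nodes are independent and identically distributed. By Hoeffding's inequality and $\eta^2n\gg q$, the following holds outside a negligible event:
$$
\#\{i:e_i=k\}=n\pi_k+O(\eta n)\ \text{ for all }k,\qquad \#\{i:e_i\ne c_i\}=O(\eta n).\tag{10}
$$
Under (10), $T=(1+o(1))n/\nu$, and all but $o(n)$ nodes belong to teams. Since $t_{km}\le\nu q=o(T)$, the pools are disjoint sets of pairs. Each node meets at most $2\nu q$ pools, and lies in at most $2\nu^2q=o(n)$ pooled pairs.

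Call a team member *regular* if every group within cyclic distance $\nu q$ of its team has at most $\eta\nu$ wrong initial labels, and *irregular* otherwise. Given $e$, the true labels are independent. By (9) and Bayes' rule, each differs from its initial label with probability at most $Ce^{-\kappa\eta q}$. So a given node is irregular with probability at most
$$
K(2\nu q+1)\,2^\nu\,(Ce^{-\kappa\eta q})^{\eta\nu}=\exp\{-(\kappa+o(1))\nu^{1/3}q\}.\tag{11}
$$
This event is negligible. By Markov's inequality, so is the event that more than $\eta n$ nodes are irregular.

The next lemma describes the contribution of one pool. Averages of products of this kind also underlie the stochastic estimators of a matrix diagonal of Bekas et al. (2007).

**Lemma 7.** *Let $(X,Y)$ be jointly Gaussian with $\mathbb EY=o(1)$, $\mathbb EY^2=O(1)$, $\mathbb EX^2=O(1/\nu)$ and $\mathbb EXY=O(1/\nu)$. If $|\tilde Y-Y|\le1/q$, then*
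$$
\mathbb E\tilde YX=\mathbb EXY+o(1/\nu),\qquad \mathbb E(\tilde YX)^2=O(1/\nu),
$$
$$
\log\mathbb Ee^{\tilde YX}=\mathbb EXY+\tfrac12\,\mathbb EX^2\,\mathbb EY^2+o(1/\nu).
$$

*Proof.* Replacing $\tilde Y$ by $Y$ changes the first two moments of the product by $O(1/q)=o(1/\nu)$. The Gaussian fourth-moment formula gives
$$
\mathbb EX^2Y^2=\mathbb EX^2\,\mathbb EY^2+2(\mathbb EXY)^2-2(\mathbb EX)^2(\mathbb EY)^2=\mathbb EX^2\,\mathbb EY^2+o(1/\nu).
$$
Next, $|\tilde YX|\le\nu^{-1/2}(\nu X^2+\tilde Y^2)$, and $\nu X^2+\tilde Y^2$ has a bounded exponential moment of some fixed positive order. Since $|e^z-1-z-z^2/2|\le|z|^3e^{|z|}$, the remainder in the second-order expansion of $\mathbb Ee^{\tilde YX}$ is $O(\nu^{-3/2})$. Taking logarithms finishes the proof. ∎

**Proposition 8.** *Condition also on $c$ and $e$ satisfying (10), and let $i$ be regular. If $e_i=c_i$, then $i$ is confirmed with probability $1-o(1)$. If $e_i\ne c_i$, then $i$ is confirmed with probability at most $\exp\{-(1-2\epsilon)q\Gamma+o(q)\}$.*

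*Proof.* Steps 1 and 2 use no weight between two non-reference nodes. Under the conditioning, these weights are therefore independent with their original distributions. The terms of $\Lambda_{il}$ in (2) depend on disjoint sets of them, so they are independent too. Let $k=e_i$ and $l\ne k$. We will show that
$$
\mathbb E\Lambda_{il}\ge(1-\epsilon)q\Gamma-o(q),\quad \operatorname{Var}\Lambda_{il}=O(q)\qquad\text{if }c_i=k,\tag{12}
$$
$$
\log\mathbb Ee^{\Lambda_{il}}=o(q)\qquad\text{if }c_i=l.\tag{13}
$$

Consider $\lambda_0$ first. By (10), $|A_m|=n\pi_m+o(n)$, and $S(\{i\},A_m)$ is normal with mean $\sqrt{nq}\,(\pi_m\beta_{c_im}+o(1))$ and variance $n(\pi_m\Sigma_{c_im}+o(1))$. If $c_i=k$, then $\lambda_0$ has mean $qM_{kl}+o(q)$ and variance $O(q)$. If $c_i=l$, then it is normal with mean $-qM_{kl}+o(q)$ and variance $2qM_{kl}+o(q)$, so $\log\mathbb Ee^{\lambda_0}=o(q)$.

Now let $p$ be a pool joining $i$ to nodes with initial label $m$, and write $d=d_m$. Put $\tau=1$ if $c_i=k$ and $\tau=d$ if $c_i=l$, so that $\Sigma_{c_im}/\hat\Sigma_{km}=\tau+o(1)$. Since $v_p$ is of order $\nu^2$ and $B=O(\nu^{-3/2})$, we have $\mathbb EY_p=O(\nu^{-1/2})$ and $\mathbb EX_p=O(\nu^{-3/2})$. By regularity, only a fraction $O(\eta)$ of the initial labels on either side of the pool is wrong. Hence
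$$
\mathbb EY_p^2=1+o(1),\quad
\mathbb EX_pY_p=w_p\tau\Big(\frac1d-1\Big)+o(1/\nu),\quad
\mathbb EX_p^2=w_p\tau\Big(\frac1d-1\Big)^2+o(1/\nu).\tag{14}
$$
If $c_i=k$, Lemma 7 gives $\operatorname{Var}\lambda_p=O(1/\nu)$ and
$$
\mathbb E\lambda_p=w_p\Big(\frac1d-1+\frac d2-\frac1{2d}\Big)+o(1/\nu)=w_pJ(d)+o(1/\nu).\tag{15}
$$
If $c_i=l$, it gives
$$
\log\mathbb Ee^{\lambda_p}=w_p\Big(1-d+\frac{(1-d)^2}{2d}+\frac d2-\frac1{2d}\Big)+o(1/\nu)=o(1/\nu).\tag{16}
$$

At most $2\nu q$ pools meet $i$, so (13) and the variance bound in (12) follow. Exactly $t_{km}+t_{mk}$ pools join $i$ to nodes with initial label $m$, and their $w_p$ add up to $2(1-\epsilon)q\hat x_{km}/\hat\pi_k+o(q)$. When $c_i=k$, this gives
$$
\mathbb E\Lambda_{il}\ge(1-\epsilon)q\,\hat G_{kl}(\hat x)-o(q)\ge(1-\epsilon)q\Gamma-o(q),
$$
which completes (12).

If $c_i=k$, then (12) and Chebyshev's inequality show that all the $\Lambda_{il}$ exceed the threshold with probability $1-O(1/q)$. By the Gaussian tail bound, the probability that $|Y_p|>q$ for some pool meeting $i$ also tends to zero. If $c_i\ne k$, apply Markov's inequality to $e^{\Lambda_{il}}$ with $l=c_i$ and use (13). ∎

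*Proof of Theorem 1(b).* We first check that the budget is respected. Steps 1 and 2 use at most $n_0^2+Kn\lceil\eta q\rceil=o(N)$ queries. Step 3 uses $T\sum_{k,m}t_{km}\le(1-\epsilon+o(1))N$, and Step 4 uses $O(n\log q)=o(N)$. Step 5 uses at most $\epsilon N/2$ queries if it tests at most $\delta n$ nodes, where $\delta=\epsilon^2/(4K)$.

To bound the number of tested nodes we use Theorem 1.1 of Gavinsky et al. (2015), in the following form. Suppose $n$ indicators with average mean $\bar p$ are functions of independent random variables, and each variable affects at most $h$ of the indicators. Then their sum is at least $(\bar p+z)n$ with probability at most $e^{-2z^2n/h}$.

Given $c$ and $e$, apply this to the indicators that a node is regular, has a correct initial label, and is not confirmed. The independent variables are the weight vectors of the pools and the individual unpooled weights. Each affects at most $2\nu$ indicators, and $\bar p=o(1)$ by Proposition 8. So there are at most $\delta n/2$ such nodes, except with probability $e^{-\delta^2n/(16\nu)}$. This is negligible, since $n/\nu\ge\nu^2q$.

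Every other tested node is outside the teams, or irregular, or has a wrong initial label. By (10) and (11), there are $o(n)$ of these outside a negligible event. Thus the event that the algorithm stops early is negligible.

Outside the negligible events above, a node is mislabeled only if it is irregular, or it is regular and wrongly confirmed, or its $\lceil q/\epsilon\rceil$-test fails. We bound the last probability by (9), whether or not the test is run. Together with (11) and Proposition 8, this gives
$$
\mathbb EL(\hat c,c)\le e^{-(1-2\epsilon)q\Gamma+o(q)}+Ce^{-\kappa q/\epsilon}+O(e^{-q\Gamma}).
$$
For $\epsilon\le\kappa/\Gamma$ this is (4). The last statement of the theorem follows by letting $\epsilon\to0$ and using (3) with $q=o(n)$. ∎

*Proof of Theorem 2, positive part.* Choose $\epsilon$ so small that (4) holds and $(1-2\epsilon)\alpha\Gamma>1$. Then $\mathbb P(L(\hat c,c)>0)\le n\,\mathbb EL(\hat c,c)\to0$. ∎

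Only Step 3 uses queries that are not row sums. To prove Theorem 4 we replace its pools by stars.

*Proof of Theorem 4.* Keep the same teams and let $t=\lfloor(1-\epsilon)q\rfloor$. For each $g$, each $j\in V^g$ and $1\le s\le t$, take as a pool the pairs joining $j$ to $V^{g+s}$. Call $j$ its *center* and the nodes of $V^{g+s}$ its *leaves*. Under (10) these pools are disjoint. They cost at most $(1-\epsilon)N$ row sums, and each meets at most $\nu+1$ nodes. Each node lies in $O(\nu q)=o(n)$ pooled pairs.

Define $Y_p$, $X_p$, $w_p$ and $\lambda_0$ as before. If $i$ is a leaf of $p$, define $\lambda_p$ as before, with $m$ the initial label of the center. If $i$ is the center, put
$$
\lambda_p=\tilde Y_pX_p-\hat J\,Y_p^2,\qquad \hat J=J(\hat\Sigma_{11}/\hat\Sigma_{12})=J_*+o(1).
$$
The binary expansion, applied separately for the two roles of $i$ and the two initial labels, again computes $\Lambda_{il}$ from $O(\log q)$ row sums. It remains to verify (12) and (13) for a regular node $i$, since the rest of the argument is unchanged.

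*Pools in which $i$ is a leaf.* There are at most $\nu t$ of them. Each has $v_p=(1+o(1))\nu(\sigma_1^2+\sigma_2^2)/2$ and $w_p=\hat\Sigma_{km}/v_p$, so the $w_p$ add up to $t+o(q)$. Also $\mathbb EY_p=O(1/\nu)$ and $\mathbb EX_p=O(\nu^{-2})$.

If the center has a correct initial label, then (14) holds. So do (15) and (16), with $J(d)=J_*+o(1)$. By regularity, only $O(\eta\nu q)$ centers have a wrong initial label. By Lemma 7, each of their pools contributes $O(1/\nu)$ to the mean, the variance and the logarithm of the exponential moment. Altogether, these pools contribute mean $tJ_*+o(q)$ and variance $O(q)$ to (12), and they contribute $o(q)$ to (13).

*Pools in which $i$ is the center.* There are $t$ of them, and $X_p$ and $Y_p$ have means $o(1)$. In the limit, the leaves with initial label $k$ account for a share $\sigma_1^2/(\sigma_1^2+\sigma_2^2)$ of $v_p$ and have $d=\sigma_2^2/\sigma_1^2$. The other leaves account for the remaining share and have $d=\sigma_1^2/\sigma_2^2$. Writing $\langle\cdot\rangle$ for the average with these shares, we get
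$$
\langle d\rangle=1,\qquad\langle1/d\rangle=1+2J_* .
$$

If $c_i=k$, then $\mathbb EY_p^2\to1$ and $\mathbb EX_pY_p\to\langle1/d-1\rangle=2J_*$. Hence $\mathbb E\lambda_p=J_*+o(1)$, and $\operatorname{Var}\lambda_p=O(1)$.

If $c_i=l$, then
$$
\mathbb EY_p^2\to\langle d\rangle=1,\qquad \mathbb EX_pY_p\to\langle1-d\rangle=0,\qquad \mathbb EX_p^2\to\langle(1-d)^2/d\rangle=2J_* .
$$
So $(X_p,Y_p)$ converges to a pair $(X,Y)$ of independent centered normals with variances $2J_*$ and 1. Integrating first over $X$,
$$
\mathbb E\exp\{z(XY-J_*Y^2)\}=\{1-2z(z-1)J_*\}^{-1/2}
$$
whenever the expression in braces on the right is positive. The value is 1 at $z=1$ and is finite for some $z>1$. A finite exponential moment of a Gaussian quadratic form stays bounded under small changes of the mean, the covariance and the coefficients. Rounding changes $\lambda_p$ by at most $|X_p|/q$, which Hölder's inequality absorbs. Thus the variables $e^{\lambda_p}$ are uniformly integrable, and $\log\mathbb Ee^{\lambda_p}=o(1)$.

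Adding the two kinds of pools and $\lambda_0$ gives (13). When $c_i=k$, it gives variance $O(q)$ and
$$
\mathbb E\Lambda_{il}=qM_{kl}+2tJ_*+o(q)\ge(1-\epsilon)q\Gamma-o(q),
$$
because $\Gamma=M_{kl}+2J_*$ by (5). This is (12). ∎
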